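# How Much Information Can Be Read in One Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders read features from an activation vector with one affine map and a threshold, and then reconstruct the vector as a superposition of codewords. In practice a residual remains. This work relates the size of that residual to the amount of information that can be read in one step. We consider exact recovery of a uniformly random set of $k=\lfloor N^\eta\rfloor$ out of $N$ features in Gaussian noise, with $0<\eta<1$. We let $N\to\infty$ first and then let the noise vanish. When both the encoding and the affine readout are arbitrary, we prove that one-step decoding attains exactly **half of the Shannon limit**. When the vector must equal a Rademacher superposition code plus an arbitrary residual of relative energy at most $\alpha\in(0,1]$, we prove that it attains exactly the fraction $\boldsymbol{\alpha/2}$. An unrestricted decoder attains the full limit, to leading order, for every $\alpha>0$. In this regime, the information available in one step is therefore proportional to the variance that the superposition leaves unexplained.

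## 1 Introduction

The claim that a neural network stores its features "linearly" has two parts. One concerns writing: an activation vector is a sum $y=Fx$ of codewords, one for each active feature. The other concerns reading: the active features can be found by thresholding affine functions of $y$. Garg et al. (2026) call these properties linear representation and linear accessibility. A sparse autoencoder (SAE) relies on both.

Gadzinski & Mocanu measured the cost of this combination in dimensions per bit. For a random dictionary $F$, they showed that **one-step decoders** based on the scores $F^Ty$ read a bounded amount of information from each dimension, even without noise. They found experimentally that a few iterations do better, and asked whether iteration is necessary for decoding distributed representations.

Part of their motivation was that SAE reconstruction error appears to persist as the number of latents grows (Gao et al., 2024). This residual is sometimes called **dark matter** (Engels et al., 2024). It suggests that real activation vectors may be only approximately additive.

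A network could have a reason to depart from additivity. The layers that write a vector know which features are active, so they can cancel interference before the reader sees it. We ask how much this can accomplish, and how large a residual it must leave.

### 1.1 Contributions

Our results concern exact recovery of a uniformly random support of size $\lfloor N^\eta\rfloor$, in the limit of large $N$ followed by high signal-to-noise ratio.

1. We determine the leading-order capacity of one-step decoding over all encodings and all affine readouts. It is half of the Shannon limit, for every $\eta\in(0,1)$ (Theorem 1).

2. We determine how this capacity depends on the residual. If a Rademacher superposition code may be modified by a residual of relative energy $\alpha\in(0,1]$, the attainable fraction of the Shannon limit is $\alpha/2$ (Theorem 2). The residual and the readout may both depend on the dictionary.

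### 1.2 Relation to Other Work

Most theoretical work on reading superposition codes assumes exact additivity. Besides Gadzinski & Mocanu, this includes the worst-case bounds of Garg et al. (2026), the recovery guarantees of Ivanitskiy et al. (2026), and the sharp thresholds for Gaussian dictionaries of Li et al. (2026).

Arbitrary encodings with linear readouts are studied in the theory of sign rank and retrieval. With infinite precision, $2k+1$ dimensions suffice for all $k$-element sets (Alon et al., 1985). Weller et al. (2025) give a packing bound when a margin $\gamma$ is required. The closest work to Theorem 1 is Bangachev et al. (2026). They prove

$$d=\Omega\left(\frac{k\ln(N/k)}{\ln(1+2/(\gamma\sqrt k))}\right)$$

and match its order at the largest margins, $\gamma=\Theta(k^{-1/2})$. Those results concern all supports at once. We consider random supports and Gaussian noise, and find the leading constant when each dimension carries many bits. We are not aware of an earlier result like Theorem 2.

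Several ideas in our proofs are borrowed. The factor of one half comes from the parametrization of monotone maps by Minty (1962). It is related to the square root in polytope approximation (Dudley, 1974). Our construction uses zero-forcing precoding (see Caire & Shamai, 2003) and the idea of a stash from hashing (Kirsch et al., 2009). Dividing the features into groups that are decoded separately was suggested by a heuristic in Section 3 of Gadzinski & Mocanu.

### 1.3 Structure of This Work

- Section 2 defines the codes and their capacities.
- Section 3 recalls the Shannon limit and gives heuristics for our results.
- Section 4 states the theorems and the main steps of their proofs.
- Section 5 discusses the assumption on the dictionary.

The appendices contain the full proofs.

## 2 Codes and One-Step Decoders

Fix $\eta\in(0,1)$, put $k=\lfloor N^\eta\rfloor$, and let $X$ be a uniformly random $k$-element subset of $[N]$. Its entropy in nats is

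$$H=\ln\binom Nk=(1-\eta+o(1))\,k\ln N.$$

Write $\mathbb B$ for the closed ball of radius $\sqrt d$ in $\mathbb R^d$. A **code** consists of an arbitrary map $x\mapsto Y(x)\in\mathbb B$ and arbitrary affine scores

$$s_i(y)=\langle g_i,y\rangle+b_i,\qquad i\in[N].$$

The decoder observes $Y+\sigma Z$, where $Y=Y(X)$ and $Z$ is an independent standard Gaussian vector. We write $P=\sigma^2<1$ for the noise variance and

$$L=\ln(1/P).$$

Decoding **succeeds** when

$$\min_{i\in X}s_i(Y+\sigma Z)>\max_{j\notin X}s_j(Y+\sigma Z).$$

This is the event that top-$k$ decoding returns $X$ without needing to break ties. Successful threshold decoding implies it, after absorbing the thresholds into the $b_i$. Our constructions succeed with a fixed threshold, so both theorems hold for either method.

The **one-step capacity** $C(\eta,P)$ is the supremum of $\liminf_{N\to\infty}H/d$ over sequences of codes whose success probability tends to 1.

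Now let $F\in\mathbb R^{d\times N}$ have independent uniform entries $\pm1/\sqrt k$, independent of $X$. Identifying sets with indicator vectors, we have $\mathrm E\|FX\|^2=d$. For $\alpha\in(0,1]$, define $C_\alpha(\eta,P)$ in the same way as $C(\eta,P)$, with the additional requirement

$$\mathrm E\|Y-FX\|^2\le\alpha d.\tag{1}$$

Here the encoder and the scores may depend on $F$, and all probabilities include the randomness of $F$.

## 3 Information Theory Bounds

With an unrestricted decoder, the largest possible rate $H/d$ is the Shannon limit

$$C_{\rm Sh}(P)=\tfrac12\ln(1+1/P)=L/2+O(P).$$

For such a decoder, condition (1) costs only an additive constant. The following argument is standard in watermarking (Chen & Wornell, 2001).

**Proposition 1.** *For fixed $\alpha\in(0,1]$, codes satisfying (1) attain rate $L/2-O_\alpha(1)$ with an unrestricted decoder.*

*Proof.* Put $\Delta=\sqrt\alpha/2$. The Gaussian channel reduced modulo $\Delta$ has capacity at least $\ln\Delta-\frac12\ln(2\pi eP)$. Take a reliable code for it, with codewords in $(\mathbb R/\Delta\mathbb Z)^d$. Let $Y(x)$ be the representative of the codeword for $x$ that is nearest to $(1-\Delta)Fx$. Rounding moves this point by at most $\Delta\sqrt d/2$, so $Y\in\mathbb B$ with probability tending to 1. Otherwise send $0$. The mean squared residual is at most $(9\Delta^2/4+o(1))d$. $\square$

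Two heuristics suggest why one-step decoders behave differently.

First, suppose two features have unit readout vectors at a small angle $\phi$. When $y$ points along one of them, their scores differ by order $\phi^2$. Noise of size $\sigma$ should therefore limit the resolution to $\phi\approx\sqrt\sigma$, which gives half as many digits as resolution $\sigma$.

Second, the region on which a group of features is decoded correctly is convex. Many disjoint convex regions can fit in a ball only if they are thin in many directions. Along each thin direction, the encoder must cancel the interference from the other features, at a cost of about one unit of energy. A budget of $\alpha d$ should pay for $\alpha d$ such directions.

The second heuristic hides the main difficulty. The thin directions depend on the same features that produce the interference, and a well-designed code might exploit this dependence.

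## 4 Main Results

### 4.1 Arbitrary Encodings

**Theorem 1.** *Fix $\eta\in(0,1)$. For all sufficiently small $P$,*

$$\frac L4-\frac32\ln L-\frac12\;\le\;C(\eta,P)\;\le\;\frac L4+\frac34\ln L+O_\eta(1).$$

*In particular, $C(\eta,P)/C_{\rm Sh}(P)\to1/2$ as $P\to0$.*

The lower bound is proved in Appendix A. The upper bound follows from a packing inequality, which we state in the generality needed later.

Fix disjoint groups $U_1,\dots,U_m\subseteq[N]$ and integers $0<k_l<|U_l|$ with $\sum_lk_l\le k$. Let $S=S_1\cup\dots\cup S_m$, where $S_l$ is a $k_l$-element subset of $U_l$. The **cell** of $S$ is the convex set on which $s_i>s_j$ for all $l$, all $i\in S_l$ and all $j\in U_l\setminus S_l$. Its **core** is

$$K(S)=\{y\in\mathbb B:\ \Pr(y+\sigma Z\text{ lies in the cell of }S)\ge3/4\}.$$

The probability in this definition is a continuous, log-concave function of $y$ (Prékopa, 1973). Cores are therefore compact and convex, although they may be empty.

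**Proposition 2.** *Fix $\eta$, $P$, $m$ and $\epsilon\in(0,1/2)$, and put $\delta^2=\sigma\epsilon^{3/2}\sqrt\eta/2$. If $d\le H$, then uniformly over the scores, groups and counts,*

$$\sum_S\operatorname{vol}(K(S)+\delta\mathbb B)\le3^d\,e^{2\epsilon H+o(H)}\operatorname{vol}(\mathbb B).$$

Thus the cores can be thickened by about $\sqrt\sigma$, much more than the noise level, and still obey a packing bound. Appendix B gives the proof.

### 4.2 Superposition Codes with a Residual

**Theorem 2.** *For every $\eta\in(0,1)$ and $\alpha\in(0,1]$, with the Rademacher dictionary of Section 2,*

$$\lim_{P\to0}\frac{C_\alpha(\eta,P)}{C_{\rm Sh}(P)}=\frac\alpha2.$$

For example, reading one tenth of the Shannon limit at high signal-to-noise ratio requires a residual with one fifth of the energy of the superposition.

For the lower bound, we erase the superposition on about $\alpha d$ coordinates and write the code of Theorem 1 there. The upper bound says that no other use of the residual is better at leading order. It rests on the following inequality, which resolves the difficulty described in Section 3.

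Let $\xi_1,\dots,\xi_m$ be independent random variables, and let $G_l$ be a standard Gaussian vector in $\mathbb R^d$ determined by $\xi_l$. Write

$$G_A=\sum_{l\in A}G_l,\qquad G=G_{[m]}/\sqrt m.$$

An **increasing family** assigns to each $A\subseteq[m]$ a symmetric matrix $\Pi_A$, determined by $\xi_A=(\xi_l)_{l\in A}$, such that $0\preceq\Pi_A\preceq\Pi_{A'}\preceq I$ whenever $A\subseteq A'$.

**Proposition 3.** *Let $\epsilon\in(0,1/4)$ and let $m$ be sufficiently large in terms of $\epsilon$. For every increasing family there is $\theta\in[1-2\epsilon,1-\epsilon]$ with the following property. Let $A$ contain each element of $[m]$ independently with probability $\theta$, independently of the $\xi_l$, and define*

$$u=\frac{\mathrm E_A[\Pi_AG_{A^c}]}{(1-\theta)\sqrt m},\qquad \mu=\frac1m\sum_{j=1}^m\mathrm E\operatorname{tr}\Pi_{A\setminus\{j\}}.$$

*Then $\mathrm E\langle G,u\rangle=\mu$ and $\mathrm E\|u\|^2\le\mu+\epsilon d$.*

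In our application, $G$ approximates $FX$, and $\Pi_A$ selects the directions in which the features of the groups in $A$ already confine $Y$. Then $Y$ is nearly uncorrelated with $u$, which forces $\mathrm E\|G-Y\|^2$ to be at least about $\mu$. Proposition 3 is proved in Appendix D, and the upper bound of Theorem 2 in Appendix E.

## 5 Does the Dictionary Matter?

The upper bound of Theorem 2 uses the randomness of $F$ only to show that the contribution of each group of features is close to an isotropic Gaussian (Lemma 2). It applies equally to learned dictionaries that satisfy the conclusion of that lemma.

Some condition of this kind is needed. If $FX$ were concentrated on one coordinate, we could put a scaled-down copy of any code on the remaining coordinates. The residual would be small, and scaling by a constant would not change the leading term of the rate.

Our results do not identify the bounded terms in the capacity. In particular, they do not address the conjecture of Gadzinski & Mocanu about the best constant for exactly additive codes.

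## 6 Summary and Conclusions

For exact recovery of random supports at high signal-to-noise ratio, one-step decoding itself costs a factor of two relative to the Shannon limit. Keeping the vector within relative energy $\alpha$ of a random superposition code costs a further factor of $1/\alpha$.

This gives one possible reading of persistent reconstruction error. In our model, a vector with a high one-step information rate must have a residual, even when every feature is identified correctly. The results are asymptotic, and whether trained networks use their residuals in this way is an empirical question.

## A Construction of the Codes

Throughout the appendices, $o(\cdot)$ and "with high probability" refer to $N\to\infty$ with all other parameters fixed.

### A.1 The Lower Bound of Theorem 1

Assume $L>256/(1-\eta)$, and put

$$\epsilon=1/L,\qquad\phi^2=\sigma L^3,\qquad\ell=\sqrt{\ln N}.$$

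Divide $[N]$ into $q=\lceil k\ell\rceil$ clusters of size at most $M=\lceil N/q\rceil$, and write $c(i)$ for the cluster of $i$. Put $n=1+\lceil\ln M/\ln(1/\phi)\rceil$. Then

$$\ell^2/n\to\ln(1/\phi)/(1-\eta),\tag{2}$$

and in particular $n\le\ell^2$ for large $N$.

By a volume comparison, the unit ball of $\mathbb R^{n-1}$ contains $M$ points at mutual distance at least $\phi$. Lifting them to a hemisphere, we can assign unit vectors $v_i\in\mathbb R^n$ to the features so that $\langle v_i,v_j\rangle\le1-\phi^2/2$ for distinct features of one cluster.

*The scores.* Put

$$D=\lceil kn/(1-\epsilon)^2\rceil,\qquad D'=\lceil k\ell^{7/4}\rceil,\qquad d=D+q+D'=(1+o(1))D.$$

Draw independent matrices $M_c\in\mathbb R^{n\times D}$ with $\mathcal N(0,1/D)$ entries, and independent uniform vectors $r_i\in\{\pm1/\sqrt{D'}\}^{D'}$. With $\lambda=8\ell/\sqrt n$, define on $\mathbb R^D\times\mathbb R^q\times\mathbb R^{D'}$ the scores

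$$s_i(y^1,y^2,y^3)=\langle v_i,M_{c(i)}y^1\rangle+\lambda y^2_{c(i)}+\langle r_i,y^3\rangle.$$

A chi-squared tail bound gives $\|M_{c(i)}^Tv_i\|^2\le2$ for all $i$ with high probability. In that case $\|g_i\|\le2\lambda$ for all $i$.

*The encoder.* Call an active feature *lone* if its cluster contains no other active feature, and *crowded* otherwise. The expected number of crowded features is at most $2k/\ell$. With high probability there are at most $k'=k/\sqrt\ell$ of them.

Put $\rho=\epsilon\sqrt n/4$, and define the three blocks as follows.

- $y^1$ is the least-norm solution of the equations $M_{c(i)}y^1=\rho v_i$, over all lone $i$.
- $y^2_c=(4\ell-\rho)/\lambda$ if cluster $c$ contains a lone feature, and $y^2_c=0$ otherwise.
- $y^3=5\ell\sum_{i\text{ crowded}}r_i$.

An $r\times D$ matrix with $\mathcal N(0,1/D)$ entries and $r\le D$ has least singular value at least $1-\sqrt{r/D}-t$, except with probability $e^{-Dt^2/2}$ (Davidson & Szarek, 2001). Taking $t=\epsilon/2$ gives $\|y^1\|^2\le4\rho^2k/\epsilon^2=kn/4$ with high probability. Also $\|y^2\|^2\le kn/4$.

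By Hoeffding's inequality and a union bound, with high probability every $i$ satisfies

$$\Big|\sum_{j\text{ crowded},\,j\ne i}\langle r_i,r_j\rangle\Big|\le2\ell\sqrt{k'/D'}=o(1).\tag{3}$$

Hence $\|y^3\|^2\le50\ell^2k'=o(d)$, and the whole vector lies in $\mathbb B$. If the construction is undefined or leaves $\mathbb B$, we send $0$.

*Decoding.* If $c(i)$ contains no lone feature, then $M_{c(i)}$ is independent of $y^1$. The first term of $s_i$ is then a centered Gaussian of variance at most $1/4$. With high probability, all such terms lie in $[-\ell,\ell]$.

Put $\gamma=\rho\phi^2/2$, so that $\gamma\le\ell$ and $\gamma=\Theta(\ell)$. By (3), up to a uniform error $o(\ell)$, the noiseless scores are as follows.

| Feature | Score |
|---|---|
| Lone | $4\ell$ |
| Crowded | at least $4\ell$ |
| Inactive, sharing a cluster with a lone feature | at most $4\ell-\gamma$ |
| Any other inactive feature | at most $\ell$ |

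With high probability, noise changes every score by at most $2\ell\sigma\cdot2\lambda=32\sigma\ell^2/\sqrt n$. This is at most $\gamma/4$ when $1024\,\ell^2/n\le L^2$. That condition holds for large $N$ by (2), since $\ln(1/\phi)\le L/4$. Thresholding at $4\ell-\gamma/2$ therefore succeeds with high probability.

By averaging, some fixed choice of the $M_c$ and $r_i$ does as well. Finally,

$$H/d\to(1-\epsilon)^2\ln(1/\phi)\ge\frac L4-\frac32\ln L-\frac12.\qquad\square$$

### A.2 The Lower Bound of Theorem 2

Take the code above for noise variance $PL^2$, and call its dimension $d_1$. Choose $d$ so that $d_1/d\to\beta=\alpha/(1+2/L)^2$. On the first $d_1$ coordinates, send this code multiplied by $1/L$. On the other coordinates, which the decoder ignores, copy $FX$.

The resulting vector has squared norm at most $(\beta/L^2+1-\beta+o(1))d<d$ with high probability. If it leaves $\mathbb B$, send $0$. Since $\mathrm E\|FX\|^4\le3d^2$, this event contributes $o(d)$ to the mean squared residual. Thus, for large $N$,

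$$\mathrm E\|Y-FX\|^2\le(1+1/L)^2d_1+o(d)\le\alpha d.$$

The rate is $\alpha L/4-O(\ln L)$. $\square$

## B Proof of Proposition 2

*Step 1: Margins.* A *label* $J$ consists of one reference feature $j_l\in U_l$ for each group, together with a set of at most $\sqrt k$ pivot features. There are $e^{o(H)}$ labels.

Given $J$ and $i\in U_l$, put $\tilde s_i=s_i-s_{j_l}$ and $\tilde g_i=g_i-g_{j_l}$. Let $\Lambda$ be the span of the $\tilde g_i$ over the pivots, and define

$$\rho_i=\max\{\operatorname{dist}(\tilde g_i,\Lambda),\ \|\tilde g_i\|/\sqrt{\ln k}\}.$$

If $S$ contains no reference feature, let $K(S,J)$ be the set of $y\in K(S)$ such that

$$\tilde s_i(y)\ge\tfrac\sigma2\sqrt{\ln k}\,\rho_i\quad(i\in S),\qquad\tilde s_i(y)\le0\quad\Big(i\in\bigcup_lU_l\setminus S\Big).\tag{4}$$

Otherwise let $K(S,J)$ be empty. We claim that the sets $K(S,J)$ cover $K(S)$.

Take $y\in K(S)$, and let $j_l$ maximize $s_j(y)$ over $U_l\setminus S_l$. This gives the second condition in (4). With probability at least $1/2$, both $y+\sigma Z$ and $y-\sigma Z$ lie in the cell of $S$, and then

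$$\sigma|\langle\tilde g_i,Z\rangle|<\tilde s_i(y)\quad\text{for all }i\in S.\tag{5}$$

In particular, $\tilde s_i(y)>0$ for $i\in S$. Since the median of $|\mathcal N(0,1)|$ exceeds $1/2$, we also have $\tilde s_i(y)\ge\sigma\|\tilde g_i\|/2$.

Starting from $\Lambda=\{0\}$, repeatedly add as a pivot any $i\in S$ with

$$\tilde s_i(y)<\tfrac\sigma2\sqrt{\ln k}\,\operatorname{dist}(\tilde g_i,\Lambda).$$

Conditional on the projection of $Z$ onto the current $\Lambda$, the variable $\langle\tilde g_i,Z\rangle$ is Gaussian with standard deviation $\operatorname{dist}(\tilde g_i,\Lambda)$. The inequality (5) for the new pivot therefore has conditional probability at most

$$\Pr\big(|\mathcal N(0,1)|<\tfrac12\sqrt{\ln k}\big)\le1-k^{-1/2}$$

for large $k$. If $p$ pivots are added, then $(1-k^{-1/2})^p\ge1/2$, so $p\le\sqrt k$. When the process stops, (4) holds. This proves the claim.

*Step 2: Monotonicity.* Fix $J$. Put $v_i=\tilde g_i/\rho_i$, with $v_i=0$ if $\tilde g_i=0$, and let $W(S)=\sum_{i\in S}v_i$.

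Take $y\in K(S,J)$ and $y'\in K(S',J)$. For $i\in S\setminus S'$ we have $\tilde s_i(y)>0\ge\tilde s_i(y')$, so $\tilde g_i\neq0$. Then (4) gives $\langle v_i,y-y'\rangle\ge\frac\sigma2\sqrt{\ln k}$. Adding the corresponding inequalities for $S'\setminus S$ yields

$$\langle W(S)-W(S'),y-y'\rangle\ge\sigma\sqrt{\ln k}\;|S\setminus S'|.\tag{6}$$

*Step 3: Covering the sums.* The component of each $v_i$ orthogonal to $\Lambda$ has norm at most 1. We use Maurey's sampling argument. Sample $n=\lceil\epsilon k\rceil$ elements of $S$ with replacement, and multiply the sum of their orthogonal components by $|S|/n$. This approximates the orthogonal component of $W(S)$ with mean squared error at most $k/\epsilon$, so some sample achieves that error. The number of possible multisets is at most $\binom{N+n}n=e^{\epsilon H+o(H)}$.

The component of $W(S)$ in $\Lambda$ lies in a ball of radius $k\sqrt{\ln k}$ and dimension at most $\sqrt k$. This ball has a 1-net of size $e^{o(H)}$. Thus the vectors $W(S)$ are covered by $e^{\epsilon H+o(H)}$ balls of radius $r=2\sqrt{k/\epsilon}$.

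*Step 4: Packing.* Fix one such ball, with center $z$. For those $S$ with $W(S)$ in this ball, put $\hat W(S)=\sqrt d\,(W(S)-z)/r$. Then

$$K(S,J)+\hat W(S)+\delta\mathbb B\subseteq3\mathbb B.$$

Suppose the sets for $S$ and $S'$ intersect. Using $\|a+b\|^2\ge4\langle a,b\rangle$ and (6), we get

$$4\delta^2d\ge2\sigma\sqrt{\epsilon d\ln k/k}\;|S\setminus S'|.$$

For large $N$ we have $k\ln k\ge\eta H\ge\eta d$, so the definition of $\delta$ gives $|S\setminus S'|\le\epsilon k$. For each $S$, at most $2^k(eN/(\epsilon k))^{\epsilon k}=e^{\epsilon H+o(H)}$ sets $S'$ satisfy this.

Each point of $3\mathbb B$ is therefore covered at most $e^{\epsilon H+o(H)}$ times. Translation preserves volume, so summing over the centers $z$ and the labels $J$ proves the proposition. $\square$

*Proof of the upper bound of Theorem 1.* We may assume $d\le H$. Use the single group $[N]$. If decoding succeeds with high probability, then $Y(x)\in K(x)$ for a fraction $1-o(1)$ of the sets $x$. Each of these contributes at least $\delta^d\operatorname{vol}(\mathbb B)$ to the sum in Proposition 2. Hence

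$$(1-2\epsilon-o(1))H\le d\ln(3/\delta).$$

Since $\ln(1/\delta)=L/4+\frac34\ln(1/\epsilon)+O_\eta(1)$, taking $\epsilon=1/L$ finishes the proof. $\square$

## C Thin Convex Sets and Random Superpositions

For a bounded nonempty set $T$, write $w(T)=\mathrm E\sup_{x\in T}|\langle x,Z\rangle|$.

**Lemma 1.** *For every $\zeta>0$ there is $c(\zeta)$ such that the following holds for all large $d$. For every nonempty compact convex $K\subseteq\mathbb B$ and every $\delta\in(0,1]$, there is an orthogonal projection $Q$ with*

$$w(QK)\le\zeta d,\qquad\operatorname{vol}(K+\delta\mathbb B)\ge\delta^{\operatorname{rank}Q}e^{-c(\zeta)d}\operatorname{vol}(\mathbb B).$$

*Proof.* We use the following theorem of Pisier (1989). There is a universal constant $c_0$ such that every origin-symmetric convex body $D\subset\mathbb R^d$ has an ellipsoid $\mathcal E$ with this property: for all $t\ge1$, $D$ is covered by at most $e^{c_0d/t}$ translates of $t\mathcal E$, and $\mathcal E$ by at most $e^{c_0d/t}$ translates of $tD$.

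Apply this to $D=K'-K'$, where $K'=K+\delta\mathbb B$. Let the semiaxes of $\mathcal E$ have lengths $a_i\sqrt d$. For a large constant $t$, let $Q$ project onto the axes in $\mathcal I=\{i:a_i\le t^{-2}\}$.

Since $K$ lies in a translate of $D$, the set $QK$ is covered by at most $e^{c_0d/t}$ balls of radius $2\sqrt d/t$ centered in $QK$. The usual bound on a Gaussian maximum gives

$$w(QK)\le\sqrt{d(2\ln2+2c_0d/t)}+2d/t.$$

This is at most $\zeta d$ for a suitable $t=t(\zeta)$ and all large $d$.

Next, $D$ contains $\delta\mathbb B$ and is covered by $e^{c_0d}$ translates of $\mathcal E$. Projecting by $Q$ gives $\delta^{|\mathcal I|}\le e^{c_0d}\prod_{i\in\mathcal I}a_i$. Therefore

$$\operatorname{vol}(\mathcal E)\ge e^{-c_0d}\delta^{|\mathcal I|}t^{-2d}\operatorname{vol}(\mathbb B).$$

Finally, $\operatorname{vol}(\mathcal E)\le e^{c_0d}\operatorname{vol}(D)$, and $\operatorname{vol}(D)\le4^d\operatorname{vol}(K')$ by the inequality of Rogers & Shephard (1957). $\square$

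The next lemma uses a second-moment calculation of the kind found in Reeves et al. (2019).

**Lemma 2.** *Fix $\tau\in(0,1)$ and put $c_\tau=1+\tau^{-2}$. Let $\Xi$ be a $d\times N'$ matrix of independent uniform signs. Let $S$ be an independent uniform $k'$-element subset of $[N']$, and put $V=\Xi S/\sqrt{k'}$. Suppose that*

$$k'\to\infty,\qquad k'=o(d),\qquad k'\ln(N'/k')\ge c_\tau d.$$

*Then, with high probability over $\Xi$, the set $S$ can be coupled to a standard Gaussian vector $G'$ so that $\mathrm E[\|V-G'\|^2\mid\Xi]\le9\tau^2d$.*

*Proof.* Let $p_v$ and $q$ be the densities of $\mathcal N(v,\tau^2)$ and $\mathcal N(0,1+\tau^2)$, and put $\kappa(v,v')=\int p_vp_{v'}/q$. Let $h(j)$ be the mean of $\kappa$ evaluated at two normalized sums of $k'$ signs that share exactly $j$ signs.

A Gaussian integral gives

$$\kappa(v,v)=\frac{1+\tau^2}{\tau\sqrt{2+\tau^2}}\,e^{v^2/(2+\tau^2)}.$$

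The even moments of a normalized sign sum are at most those of a standard Gaussian, so $h(k')\le c_\tau$. Since $\kappa(v,v')^2\le\kappa(v,v)\kappa(v',v')$, the variable defining $h(0)$ has bounded second moment. The central limit theorem then gives $h(0)\to1$. Also $h(0)\ge1$, by Cauchy–Schwarz.

View $p_v\in L^2(1/q)$ as a symmetric function of the $k'$ signs. Then $h(j)$ is the mean squared norm of its conditional expectation given $j$ signs. This conditioning retains at most a fraction $j/k'$ of the Fourier weight in each positive degree. Hence

$$h(j)\le h(0)+c_\tau j/k'\le h(0)e^{c_\tau j/k'}.$$

Let $\nu$ be the law of $V+\tau Z$ given $\Xi$, and let $S'$ be an independent copy of $S$. Using $\mathrm{KL}\le\ln(1+\chi^2)$ and Jensen's inequality,

$$\mathrm E\,\mathrm{KL}(\nu\,\|\,q^{\otimes d})\le\ln\mathrm E\,h(|S\cap S'|)^d\le d\ln h(0)+\frac{k'^2}{N'}e^{c_\tau d/k'}=o(d).$$

The second inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963).

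The Gaussian transportation inequality (Talagrand, 1996a) states that $W_2^2(\nu,q^{\otimes d})\le2(1+\tau^2)\,\mathrm{KL}(\nu\,\|\,q^{\otimes d})$. So this Wasserstein distance is $o(\sqrt d)$ with high probability. Removing the added noise from both laws costs at most $2\tau\sqrt d$. The resulting coupling of $V$ with $G'$ extends to $S$, since $V$ is a function of $S$. $\square$

## D Proof of Proposition 3

We first prove a matrix analogue of the level-one inequality for rare events (compare Talagrand, 1996b). It uses the fourth-moment case of the noncommutative Khintchine inequality. Tensors carry the Euclidean norm.

**Lemma 3.** *Let $G'$ be a standard Gaussian vector. Let $\Delta$ be a random symmetric matrix, possibly dependent on $G'$, with $0\preceq\Delta\preceq I$ and $\mathrm E\Delta\preceq\beta I$. Then*

$$\|\mathrm E[\Delta\otimes G']\|^2\le(3\beta)^{1/3}\,\mathrm E\operatorname{tr}\Delta.$$

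*Proof.* Put $T_c=\mathrm E[\Delta G'_c]$, $M=\sum_cG'_cT_c$ and $\Gamma=\sum_cT_c^2$. The quantity to be bounded is $\operatorname{tr}\Gamma=\mathrm E\operatorname{tr}(\Delta M)$.

Bessel's inequality gives $\sum_c\|T_cx\|^2\le\mathrm E\|\Delta x\|^2\le\beta\|x\|^2$, so $\Gamma\preceq\beta I$. Since $\operatorname{tr}(T_bT_cT_bT_c)\le\operatorname{tr}(T_b^2T_c^2)$, we have

$$\mathrm E\operatorname{tr}M^4=\sum_{b,c}\operatorname{tr}(2T_b^2T_c^2+T_bT_cT_bT_c)\le3\operatorname{tr}\Gamma^2\le3\beta\operatorname{tr}\Gamma.$$

By Hölder's inequality and $\Delta^{4/3}\preceq\Delta$,

$$\operatorname{tr}\Gamma\le(\mathrm E\operatorname{tr}\Delta)^{3/4}(3\beta\operatorname{tr}\Gamma)^{1/4}.$$

Rearranging proves the lemma. $\square$

*Proof of Proposition 3.* We can write $u=m^{-1/2}\sum_j\mathrm E_A[\Pi_{A\setminus\{j\}}]G_j$. Each $G_j$ is independent of the other groups, so $\mathrm E\langle G,u\rangle=\mu$ for every $\theta$.

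Put $\Delta_l=\Pi_{A\cup\{l\}}-\Pi_{A\setminus\{l\}}$. The function $\theta\mapsto\mathrm E\operatorname{tr}\Pi_A$ takes values in $[0,d]$. Its derivative is $\sum_l\mathrm E\operatorname{tr}\Delta_l$, as in the Margulis–Russo formula. By the mean value theorem, we can choose $\theta\in[1-2\epsilon,1-\epsilon]$ with

$$\sum_l\mathrm E\operatorname{tr}\Delta_l\le d/\epsilon.\tag{7}$$

Let $A'$ be an independent copy of $A$. Integrating out the groups outside $A\cup A'$ gives

$$(1-\theta)^2m\,\mathrm E\|u\|^2=\mathrm E\big[|(A\cup A')^c|\operatorname{tr}(\Pi_A\Pi_{A'})\big]+\mathrm E\langle\Pi_AG_{A'\setminus A},\Pi_{A'}G_{A\setminus A'}\rangle.\tag{8}$$

Since $\operatorname{tr}(\Pi_A\Pi_{A'})\le\operatorname{tr}\Pi_A$, the first term is at most $(1-\theta)^2m\mu$.

For the second term, condition on $\mathcal F=(A',A\cap A',\xi_{A\cap A'})$. The pair $(\Pi_A,G_{A\setminus A'})$ then depends only on the memberships and values of the groups outside $A'$. The pair $(\Pi_{A'},G_{A'\setminus A})$ depends only on $\xi_{A'\setminus A}$. So the two pairs are conditionally independent, and the second term equals $\mathrm E\sum_{a,b,c}T_{abc}T'_{acb}$, where

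$$T=\mathrm E[\Pi_A\otimes G_{A\setminus A'}\mid\mathcal F],\qquad T'=\mathrm E[\Pi_{A'}\otimes G_{A'\setminus A}\mid\mathcal F].$$

Bessel's inequality gives $\|T'\|^2\le md$.

For $l\notin A'$, the matrix $\Pi_{A\setminus\{l\}}$ is conditionally independent of $G_l$. Hence

$$T=\theta\sum_{l\notin A'}\mathrm E[\Delta_l\otimes G_l\mid\mathcal F].$$

Moreover, by Cauchy–Schwarz,

$$\frac1m\sum_{l\notin A'}\mathrm E[\Delta_l\mid\mathcal F]=\frac{\mathrm E\big[\Pi_A\sum_{l\notin A'}(1_{l\in A}-\theta)\mid\mathcal F\big]}{m\theta(1-\theta)}\preceq\beta I,\qquad\beta=\frac1{\sqrt{m\theta(1-\theta)}}.$$

Pick $l$ uniformly from $[m]$. Set $(\Delta,G')=(\Delta_l,G_l)$ if $l\notin A'$. Otherwise set $\Delta=0$ and let $G'$ be a fresh Gaussian vector. Applying Lemma 3 conditionally on $\mathcal F$, and then (7), gives

$$\mathrm E\|T\|^2\le m(3\beta)^{1/3}d/\epsilon.$$

The second term of (8) is thus at most $md\,(3\beta)^{1/6}\epsilon^{-1/2}$, and

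$$\mathrm E\|u\|^2\le\mu+(3\beta)^{1/6}\epsilon^{-5/2}d.$$

Since $\beta\le\sqrt{2/(m\epsilon)}$, the last term is at most $\epsilon d$ for large $m$. $\square$

## E Proof of the Upper Bound of Theorem 2

For $\alpha=1$, the bound follows from Theorem 1. Otherwise fix $a\in(\alpha,1]$, and choose $\epsilon\in(0,1/4)$ with

$$a-10\epsilon>(\sqrt\alpha+\epsilon)^2.\tag{9}$$

Choose $m\ge1/\epsilon$ large enough for Proposition 3, and put $\zeta=\epsilon^32^{-m}$ and $\tau=\epsilon/(3\sqrt m)$. Let $L$ be sufficiently large in terms of these constants and $\eta$.

Suppose that a reliable sequence of codes satisfies (1) and has $H/d\ge aL/4$ for large $N$. We will derive a contradiction. By Theorem 1, $H/d$ is bounded. Thus $k=o(d)$, and terms that are $o(H)$ are also $o(d)$.

*Step 1: Independent groups.* Partition $[N]$ into $m$ groups $U_l$ of nearly equal size. Put $S_l=X\cap U_l$ and $k_l=|S_l|$. With high probability over $F$ and the counts $k_l$, the following three statements hold.

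- Each $k_l$ equals $(1+o(1))k/m$.
- The conditional failure probability is $o(1)$.
- The conclusion of Lemma 2 holds in each group.

Lemma 2 applies because $k_l\ln(|U_l|/k_l)=(1+o(1))H/m$, which exceeds $c_\tau d$ when $L$ is large.

Fix such values of $F$ and the counts for which the conditional mean of $\|Y-FX\|^2$ is at most $(\alpha+o(1))d$. The sets $S_l$ are now independent and uniform. Couple them independently to Gaussian vectors $G_l$ using Lemma 2, and put $\xi_l=(S_l,G_l)$. We have $FX=\sum_l\sqrt{k_l/k}\,V_l$, with $V_l$ as in that lemma. The triangle inequality in $L^2$ gives

$$\mathrm E\|G-Y\|^2\le(\sqrt\alpha+\epsilon+o(1))^2d.\tag{10}$$

*Step 2: Thin directions.* For nonempty $B\subseteq[m]$, let $K_B$ be the core of $\bigcup_{l\in B}S_l$ with respect to the groups in $B$. It depends only on $\xi_B$. With high probability, $X$ is a set whose conditional success probability is at least $3/4$. On this event, $Y\in K_B$ for every $B$.

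Take $\delta$ as in Proposition 2, and let $Q_B$ be the projection that Lemma 1 gives for $K_B$. Put $Q_B=0$ if $B$ or $K_B$ is empty.

The tuple $(S_l)_{l\in B}$ is uniform over $\exp((|B|/m+o(1))H)$ values. By Proposition 2 and Markov's inequality, with high probability

$$\operatorname{vol}(K_B+\delta\mathbb B)\le4^d\exp\big(-(|B|/m-2\epsilon-o(1))H\big)\operatorname{vol}(\mathbb B).$$

Together with Lemma 1, this shows that with high probability

$$\operatorname{rank}(Q_B)\ln(1/\delta)\ge(|B|/m-2\epsilon-o(1))H-(c(\zeta)+\ln4)d.$$

Now $\ln(1/\delta)=L/4+O_{\epsilon,\eta}(1)$ and $H\ge adL/4$. For large $L$, and then large $N$, it follows that

$$\mathrm E\operatorname{rank}Q_B\ge(a|B|/m-3\epsilon)d.\tag{11}$$

When $|B|/m\le2\epsilon$, this inequality is trivial.

*Step 3: An increasing family.* Define

$$\Sigma_A=\sum_{B\subseteq A}Q_B,\qquad\Pi_A=\Sigma_A(\Sigma_A+\epsilon I)^{-1}=I-\epsilon(\Sigma_A+\epsilon I)^{-1}.$$

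Matrix inversion reverses the positive definite order. Hence $(\Pi_A)$ is an increasing family, and $\Pi_A\succeq Q_A/(1+\epsilon)$. Take $\theta$, $u$ and $\mu$ from Proposition 3. By (11),

$$\mu\ge\frac{a\theta(1-1/m)-3\epsilon}{1+\epsilon}\,d\ge(a-7\epsilon)d.\tag{12}$$

*Step 4: The code is nearly uncorrelated with $u$.* On the event that $Y$ lies in all the cores,

$$\langle Y,\Pi_AG_{A^c}\rangle\le\sum_{B\subseteq A}\ \sup_{y\in K_B}\big|\langle Q_By,(\Sigma_A+\epsilon I)^{-1}G_{A^c}\rangle\big|,$$

where terms with $Q_B=0$ are read as zero.

Conditional on $A$ and $\xi_A$, the sets $Q_BK_B$ in this sum are fixed. The vector $(\Sigma_A+\epsilon I)^{-1}G_{A^c}$ is a centered Gaussian with covariance at most $(m/\epsilon^2)I$. Adding an independent centered Gaussian can only increase the mean of a convex function. So each term has conditional mean at most $(\sqrt m/\epsilon)\,w(Q_BK_B)\le\sqrt m\,\zeta d/\epsilon$.

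The complementary event has probability $o(1)$. Since $\|Y\|^2\le d$ and $\mathrm E\|u\|^2\le2d$, it contributes $o(d)$ to $\mathrm E\langle Y,u\rangle$. Using $1-\theta\ge\epsilon$, we obtain

$$\mathrm E\langle Y,u\rangle\le2^m\zeta d/\epsilon^2+o(d)=(\epsilon+o(1))d.\tag{13}$$

*Step 5: Conclusion.* Proposition 3, (12) and (13) give

$$\mathrm E\|G-Y\|^2\ge2\,\mathrm E\langle G-Y,u\rangle-\mathrm E\|u\|^2\ge\mu-(3\epsilon+o(1))d\ge(a-10\epsilon-o(1))d.$$

This contradicts (9) and (10). Therefore $C_\alpha(\eta,P)\le aL/4$ for all sufficiently small $P$. Since $a>\alpha$ was arbitrary, this and Appendix A.2 prove Theorem 2. $\square$
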